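# Gradient Coding Based on Non-Symmetric Block Designs: The Exact Error Under Adversarial Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient codes let a server estimate a sum of gradients when some workers, called *stragglers*, fail to respond. Kadhe, Koyluoglu, and Ramchandran associated a gradient code with every balanced incomplete block design (BIBD), and computed its error for symmetric, dual, and affine resolvable designs. We ask what an adversary can do against all the other BIBDs, such as Steiner systems with many more workers than data parts.

The obvious attack is to *isolate* data parts by straggling every worker that holds them. We show that nothing does better, up to a sharp threshold. For every BIBD with $N$ workers, $K$ parts, and load $L\ge5$, the worst-case error equals the largest number of parts that can be isolated, provided that fewer than $S_0=N(1-L/K)/(L-1)^2$ workers straggle. With exactly $S_0$ stragglers, the only attack that can do better is to straggle the blocks inside a hyperplane. Consequently, every such design with $K\ge L^3-2L^2+2L$ gives an exact gradient code of optimal straggler tolerance, whether or not it is resolvable. In an explicit range beyond exact recovery, these codes also attain the smallest worst-case error among all real codes with the same parameters.

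## I. Introduction

When gradient computations are spread over many machines, a few slow ones can delay every iteration. Gradient coding [1] counters this by storing each of $K$ data parts on $R$ of the $N$ workers. Each worker returns one linear combination of its $L$ partial gradients. Exact recovery of the sum can be guaranteed only if the number $S$ of stragglers is below $R$. Approximate gradient codes [2], [3] aim for a small least-squares error when $S$ is larger. The standard lower bound on this error comes from isolating data parts [2], [7].

Kadhe, Koyluoglu, and Ramchandran [4] proposed using the incidence matrix of a BIBD as the encoding matrix. They solved the normal equations for three families in which the intersections of blocks are known. Among these, they turned to affine resolvable designs in order to obtain exact recovery for $S<R$. They also introduced the *adversarial threshold*, which is the cost of isolating a given number of parts. Later work [5], [6] extends the symmetric and dual families to more parameters. Glasgow and Wootters [8] describe optimal decoding for load $L=2$.

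All three families in [4] satisfy $N\le K+R-1$. In contrast, a BIBD with a fixed load has at least of order $K^2$ blocks. Its block intersections are not determined by its parameters, so the method of [4] does not apply. In this work, we ask whether the error can still be found exactly. In particular, when is the adversarial threshold the whole answer?

**Our Contributions:** We show that, for every BIBD with $L\ge5$ and every $S<S_0$, the worst-case error is exactly the inverse of the adversarial threshold. We also characterize the designs for which this fails at $S=S_0$ (Theorem 1). For $L=3,4$ we obtain the same formula on a range shorter by a constant factor. The main tool is a sharp robust form of Fisher's inequality (Theorem 2).

Next, we deduce exact recovery without resolvability (Corollary 1). For 4-designs, we extend the error formula to a constant fraction of stragglers, independent of the load (Theorem 3). Finally, we compare with arbitrary real codes and identify a range in which the design is exactly optimal (Theorem 4).

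The closest earlier results come from extremal combinatorics. Huang and Sudakov [10] proved that if $K>10L^3$, then every zero-sum weighting of the points of a BIBD is nonnegative on at least $R$ blocks. Ihringer and Meagher [11] relaxed the condition to $K>(1+o(1))L^3$ for Steiner systems. These theorems imply exact recovery in their ranges (Remark 3). The rank of inclusion matrices after deleting blocks is studied in [12]–[14], for sets and for subspaces. In our setting, all of these results concern $S<R$, whereas $S_0/R$ is about $K/L^3$ and is unbounded for a fixed load.

## II. Framework

**Notation:** The data parts form a set $X$ of size $K$. A *weighting* is a vector $y\in\mathbb R^X$, and $y(A)=\sum_{x\in A}y_x$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

### A. Gradient Coding

A gradient code of load $L$ is a real $K\times N$ matrix $\boldsymbol E$ with at most $L$ nonzero entries in each column. Let $\boldsymbol E_{\mathcal F}$ consist of the columns indexed by the set $\mathcal F$ of non-stragglers.

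**Definition 1** ([3], [4]). For $0\le S<N$, let

$$
\mathrm{err}_{\mathcal F}(\boldsymbol E)=\min_{v}\|\boldsymbol E_{\mathcal F}v-\mathbf 1\|^2,\qquad
\mathrm{err}_S(\boldsymbol E)=\max_{|\mathcal F|=N-S}\mathrm{err}_{\mathcal F}(\boldsymbol E).
$$

Call $y$ a *null weighting* if $\boldsymbol E_{\mathcal F}^Ty=0$. The *residual* $y=\mathbf 1-\boldsymbol E_{\mathcal F}v_{\rm opt}$ of an optimal decoding vector is the orthogonal projection of $\mathbf 1$ onto the null weightings. It therefore satisfies

$$
\mathrm{err}_{\mathcal F}(\boldsymbol E)=\|y\|^2=y(X). \tag{1}
$$

Moreover, every nonzero null weighting $y$ gives $\mathrm{err}_{\mathcal F}(\boldsymbol E)\ge y(X)^2/\|y\|^2$.

### B. Isolating Data Parts

For $U\subseteq X$, let $\mathcal N(U)$ be the set of workers that hold a part in $U$.

**Definition 2.** The *adversarial threshold* [4] and its inverse are

$$
S^*(\eta)=\min_{|U|=\eta}|\mathcal N(U)|,\qquad \eta^*(S)=\max\{\eta: S^*(\eta)\le S\}.
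$$

Straggling $\mathcal N(U)$ makes the rows indexed by $U$ vanish. Hence $\mathrm{err}_S(\boldsymbol E)\ge\eta^*(S)$, whatever the coefficients are.

## III. Preliminaries on Block Designs

We use the gradient coding symbols for the design parameters.

**Definition 3.** A *BIBD* on $X$ is a collection of $N$ subsets of size $L$, called blocks, such that every point lies in $R$ blocks and every two points lie in $\lambda\ge1$ blocks. Repeated blocks are allowed. It is a *Steiner system* if $\lambda=1$. For $t\le L$, it is a *$t$-design* if all $t$-subsets lie in equally many blocks. It is *complete* if its blocks are all the $L$-subsets.

Throughout, $3\le L<K$, and we put

$$
q=L-1,\qquad w=\frac R\lambda=\frac{K-1}{q},\qquad
S_0=\frac{R(w-1)}{Lq}=\frac{N}{(L-1)^2}\Big(1-\frac LK\Big).
$$

Note that $N=KR/L<wR$. Double counting gives, for every weighting $y$,

$$
\sum_{B\ni x}y(B)=(R-\lambda)y_x+\lambda y(X), \tag{2}
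$$

$$
\sum_By(B)=R\,y(X),\qquad \sum_By(B)^2=(R-\lambda)\|y\|^2+\lambda y(X)^2. \tag{3}
$$

By (3), the incidence matrix has rank $K$. This is the usual proof of Fisher's inequality $N\ge K$.

**Definition 4.** A *hyperplane* is a proper subset $W\subset X$ such that every block either lies inside $W$ or meets $W$ in exactly one point.

Counting the blocks through a point outside $W$ gives $|W|=w$. Counting pairs in $W$ then shows that exactly $S_0$ blocks lie inside $W$.

**Example 1.** If $q$ is a prime power, the points and lines of the projective space $PG(n,q)$, $n\ge2$, form a Steiner system. Its geometric hyperplanes are hyperplanes in the above sense.

**Example 2.** Hyperplanes occur for every $L\ge3$ and every integer $w\ge L$. Take a set $W$ of size $w$ and $n=(L-2)w+1$ further points. Use each $L$-subset of $W$ with multiplicity $\alpha=\binom{n-1}{L-2}$. Use each $L$-set having exactly one point in $W$ with multiplicity $\beta=\binom{w-2}{L-2}$. Since $w\binom{n-2}{L-3}=\alpha$, every pair of points lies in $\alpha\beta$ blocks.

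## IV. Gradient Codes Using Arbitrary BIBDs

As in [4, Construction 1], let $\boldsymbol E$ be the $K\times N$ incidence matrix of a BIBD. Workers are then blocks, and $y$ is null precisely when $y(B)=0$ for every surviving block $B$. We begin with a second-moment estimate, analogous to Haemers' bound on incidence-free sets [15] and to the spectral bound in [2].

**Proposition 1.** *For every BIBD and every $S<N$,*

$$
\Big\lfloor \frac SR\Big\rfloor\le\eta^*(S)\le \mathrm{err}_S(\boldsymbol E)\le\frac{S(R-\lambda)}{R^2-\lambda S}. \tag{4}
$$

*Proof:* The lower bounds are immediate. Let $e$ be the error for a set of $S$ stragglers. The residual has at most $S$ nonzero block sums. By (1), (3), and Cauchy–Schwarz, $R^2e^2\le S\big((R-\lambda)e+\lambda e^2\big)$. Rearrange, using $\lambda S<\lambda wR=R^2$. ∎

For symmetric designs, the upper bound in (4) is the error computed in [4, Theorem 1]. We now show that below $S_0$ the true value is $\eta^*(S)$.

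### A. The Exact Worst-Case Error

Let $\kappa=1$ for $L\ge5$, let $\kappa=5/8$ for $L=4$, and let $\kappa=1/6$ for $L=3$.

**Theorem 1.** *Consider the gradient code of any BIBD.*

1. *If $S<\kappa S_0$, then $\mathrm{err}_S(\boldsymbol E)=\eta^*(S)$.*
2. *Suppose that $L\ge5$ and $S=S_0$. Then $\mathrm{err}_S(\boldsymbol E)>\eta^*(S)$ if and only if the design has a hyperplane and $S_0\ne R$.*

*Proof:* (Sketch) By Theorem 2 below, the residual has small support. We show that the adversary could then have isolated all the points where the residual is positive, at no extra cost and with no smaller error. Straggling the blocks of a hyperplane attains the upper bound in (4), which is then not an integer unless $S_0=R$. See Appendix B for the full proof. ∎

**Remark 1.** In the range of part 1, the worst-case error is an integer, and no other real coefficients on the same placement can lower it. By Examples 1 and 2, the range cannot be extended for any $L\ge5$.

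**Theorem 2** (Robust Fisher inequality). *Suppose that $S<\kappa S_0$ blocks of a BIBD straggle. Then there is a set of fewer than $w/(2q)$ points outside which all null weightings vanish. For $L\ge5$, the same holds when $S=S_0$, unless the stragglers are exactly the blocks inside a hyperplane.*

*Proof:* (Sketch) We remove, in two phases, the points that lie on too few surviving blocks. On the remaining points, a null weighting is bounded pointwise in terms of an $\ell_1$ norm. Each straggling block can therefore account for only a small share of that norm, so many blocks must straggle. The loss caused by each removed point is offset by the stragglers through it. See Appendix A for the full proof. ∎

**Remark 2.** Theorem 2 is false with $\kappa=1$ when $L=3$. Take the lines of the affine space $AG(n,3)$ with $n\ge3$, and give weights $1,0,-1$ to three parallel affine hyperplanes. Only $K(K-3)/27<S_0$ lines have a nonzero sum. This weighting has total zero, so it does not contradict Theorem 1. We do not know whether Theorem 1 holds with $\kappa=1$ for $L=3,4$.

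### B. Exact Recovery Without Resolvability

The 0/1 exact codes in [1], [4], [9] rely on splitting the workers into classes, each of which partitions the data. Large designs need no such structure.

**Corollary 1.** *Suppose that either*

1. *$L\ge5$ and $K\ge L^3-2L^2+2L$, or*
2. *$\lambda=1$ and $R\ge2L$.*

*Then $\boldsymbol E_{\mathcal F}$ has rank $K$ whenever $S<R$. In particular, $\mathrm{err}_S(\boldsymbol E)=0$.*

*Proof:* See Appendix C. ∎

**Remark 3.** If the error is positive, subtracting its mean from the residual makes every surviving block negative. This is how [10] yields exact recovery for $K>10L^3$. The bound in case 1 cannot be lowered by $L-1$. Indeed, Example 2 with $w=Lq$ has $K=L^3-2L^2+L+1$ and positive error at $S=S_0<R$. Weightings based on subdesigns, including a plane in $PG(3,q)$, already serve as extremal examples in [10], [11]. Bounding a weight by summing over the blocks through its point, as we do in Appendix A, is also used in [10].

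### C. Gradient Codes Using 4-Designs

The fraction $S_0/N$ is of order $1/L^2$. For designs of higher strength, the dependence on the load disappears. We have not optimized the constant below.

**Theorem 3.** *For every 4-design with $K\ge2L$ and every $S\le N/200$, we have $\mathrm{err}_S(\boldsymbol E)=\eta^*(S)$.*

*Proof:* (Sketch) A fourth-moment estimate replaces the $\ell_1$ estimate in the proof of Theorem 2. See Appendix D for the full proof. ∎

## V. Performance Evaluation

By inclusion–exclusion, every BIBD satisfies

$$
S^*(\eta)\ge \eta R-\lambda\binom\eta2, \tag{5}
$$

with equality if there are $\eta$ points with no three on a block. In a Steiner system, such points can be chosen greedily whenever $\eta-1+(L-2)\binom{\eta-1}2<K$. Theorem 1 is then completely explicit.

As an illustration, the lines of $PG(4,4)$ give $N=5797$, $K=341$, $L=5$, $R=85$, and $S_0=357$. Below $S_0$, the error rises by one at $S=85,169,252,334$ and is otherwise constant. At $S=357$, the hyperplane attack overtakes isolation.

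**Table I.** The code from the lines of $PG(4,4)$. Decimals are rounded.

| $S$ | 84 | 85 | 169 | 251 | 252 | 334 | 356 | 357 |
|---|---|---|---|---|---|---|---|---|
| $\lfloor S/R\rfloor$ | 0 | 1 | 1 | 2 | 2 | 3 | 4 | 4 |
| Exact error | 0 | 1 | 2 | 2 | 3 | 4 | 4 | $441/101$ |
| Upper bound (4) | 0.99 | 1 | 2.01 | 3.02 | 3.04 | 4.07 | 4.35 | $441/101$ |

## VI. Optimality Against Adversarial Straggling

We now allow a competing code to change the placement as well as the coefficients.

**Theorem 4.** *Fix a BIBD and $S<N$, and let $\eta=\eta^*(S)$ be computed for this design. Let $\boldsymbol E'$ be any real $K\times N$ gradient code of load $L$.*

1. *If $\lambda(L-2)\binom\eta3<K-2$, or if the design is complete, then $\mathrm{err}_S(\boldsymbol E')\ge\eta$.*
2. *If $S\le S_0$, then $\mathrm{err}_S(\boldsymbol E')\ge\lfloor(1-L^{-4})\eta\rfloor$.*

*Proof:* See Appendix E. ∎

Wherever part 1 applies and Theorem 1 or 3 gives $\mathrm{err}_S(\boldsymbol E)=\eta^*(S)$, the design attains the minimum worst-case error over all codes with its parameters $(N,K,L)$. For instance, the code of Table I is optimal simultaneously for every $S\le356$. A complete design with $L\ge4$ and $K\ge2L$ is optimal for every $S\le N/200$.

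## Appendix A: Proof of Theorem 2

Fix $S\le\kappa S_0$ straggling blocks. Note that

$$
\kappa=\min\Big\{1,\ \frac q4,\ \frac{q^2-q-1}{2L}\Big\}.
$$

**Step 1: Removing points.** We grow a set $H$, initially empty. A block is *clean* if it survives and is disjoint from the current $H$.

- In phase one, while some $x\notin H$ lies on fewer than $R/2$ clean blocks, add $x$ to $H$.
- In phase two, continue in the same way with the larger threshold $LR/(2q)$.

Let $H_1$ and $H_2$ be the sets of points added in the two phases, with sizes $h_1$ and $h_2$. Put $\Phi=2qh_1+Lh_2$, and let $t$ be the number of straggling blocks that meet $H$. We claim that, throughout the process,

$$
\Phi<w-1,\qquad t\ge\frac{\kappa R}{Lq}\,\Phi, \tag{6}
$$

and that the second inequality is strict if $H\ne\emptyset$.

This holds initially, since $w>1$. Suppose that the $h$-th point has just been added. Since $2q\ge L$, the first inequality at the previous step gives $L(h-1)<w$.

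At most $\lambda(i-1)$ blocks through the $i$-th added point contain an earlier one. Hence the number of straggling blocks through it that avoid all earlier points exceeds $R/2-\lambda(i-1)$ in phase one, and exceeds $(q-1)R/(2q)-\lambda(i-1)$ in phase two. Also, $\sum_{i\le h}\lambda(i-1)\le hR/(2L)$. Therefore

$$
\begin{aligned}
t&>R\Big(\frac12-\frac1{2L}\Big)h_1+R\Big(\frac{q-1}{2q}-\frac1{2L}\Big)h_2\\
&=\frac R{Lq}\Big(\frac q4\cdot2qh_1+\frac{q^2-q-1}{2L}\cdot Lh_2\Big)\ \ge\ \frac{\kappa R}{Lq}\Phi .
\end{aligned}
$$

Since $t\le S\le\kappa R(w-1)/(Lq)$, we also get $\Phi<w-1$. This proves (6).

From now on, $H$, $\Phi$, and $t$ have their final values. By (6), $h_1<w/(2q)$. We show that $H_1$ is the required set.

**Step 2: Shifting the weighting.** Let $y^0$ be a null weighting, and put

$$
c=\frac{y^0(X\setminus H_1)}{w-1+h_1}.
$$

Let $y$ equal $y^0$ outside $H_1$ and $-c$ on $H_1$. Then $y(X)=(w-1)c$, and $y(B)=0$ for every surviving block disjoint from $H_1$.

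The weighting $u=y+c\mathbf 1$ vanishes on $H_1$. From $K=qw+1$ and (2),

$$
u(X)=Lwc,\qquad \sum_{B\ni x}y(B)=\lambda(w-1)u_x. \tag{7}
$$

Let $P=\sum_x\max(u_x,0)$, $Q=\sum_x\max(-u_x,0)$, and $m=P+Q$. Thus $Lwc=P-Q$. If $m=0$, then $c=0$ and $y=0$, so $y^0$ vanishes outside $H_1$. Assume that $m>0$.

Put $\tau_x=Lc-u_x$. For $x\in B$ we have $y(B)=u(B\setminus\{x\})-\tau_x$. Since every other point shares exactly $\lambda$ blocks with $x$,

$$
\sum_{B\ni x}\big|u(B\setminus\{x\})\big|\le\lambda m. \tag{8}
$$

**Step 3: Three estimates.** If $x\in H_1$, then $R|\tau_x|=RL|c|=\lambda|P-Q|\le\lambda m$. By (8),

$$
\sum_{B\ni x}|y(B)|\le2\lambda m\qquad(x\in H_1). \tag{9}
$$

If $x\notin H_1$, then by the stopping rule of phase one, at least half of the $R$ numbers $u(B\setminus\{x\})$ equal $\tau_x$. So $\tau_x$ is a median of these numbers, and their total distance from $\tau_x$ is at most their total distance from $0$. By (8),

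$$
\sum_{B\ni x}|y(B)|\le\lambda m\qquad(x\notin H_1). \tag{10}
$$

If $x\notin H$, then $x$ lies on $n_x\ge LR/(2q)$ clean blocks. Summing $u(B\setminus\{x\})=\tau_x$ over them gives $-\lambda Q\le n_x\tau_x\le\lambda P$. Hence

$$
y_x=qc-\tau_x\le\frac{q(P-Q)}{Lw}+\frac{\lambda Q}{n_x}\le\frac{qm}{Lw}=:a. \tag{11}
$$

Exchanging the roles of $P$ and $Q$ gives $y_x\ge-a$. Thus $|y(B)|\le La$ for every block disjoint from $H$.

**Step 4: Counting stragglers.** Take absolute values in the second identity of (7) and sum over $x\notin H_1$. This gives

$$
\lambda(w-1)m\le\sum_B|B\setminus H_1|\,|y(B)|.
$$

We split the right side into three parts.

- Blocks meeting $H_1$ have $|B\setminus H_1|\le q$. By (9), they contribute at most $2qh_1\lambda m$.
- The other blocks meeting $H_2$ contribute at most $Lh_2\lambda m$, by (10).
- Among the blocks disjoint from $H$, only the $S-t$ stragglers contribute, each at most $L^2a=Lqm/w$.

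We obtain

$$
\lambda(w-1)m\le\lambda\Phi m+(S-t)\frac{Lqm}{w}. \tag{12}
$$

Dividing by $m$, and using (6) and $\kappa\le1$, we conclude that

$$
S\ge t+\frac R{Lq}(w-1-\Phi)\ge\frac{\kappa R}{Lq}(w-1)=\kappa S_0,
$$

with strict inequality if $H\neq\emptyset$. So $m>0$ is impossible when $S<\kappa S_0$. This proves the first assertion.

**Step 5: The case of equality.** Let $L\ge5$, $S=S_0$, and $m>0$. Then $H=\emptyset$ and (12) is an equality. Hence $|y(B)|=La$ for every straggling block, so $y$ is identically $a$ or identically $-a$ on each of them. After replacing $y$ by $-y$ if necessary, some point $x$ has $y_x=a$.

Suppose that $Q>0$. Equality in (11) forces $n_x=LR/(2q)$, so $x$ lies on $(q-1)R/(2q)$ straggling blocks. Then

$$
\sum_{B\ni x}|y(B)|=\frac{(q-1)R}{2q}\,La=\frac{q-1}2\,\lambda m>\lambda m,
$$

contradicting (10). Therefore $Q=0$, $c=a/q>0$, and $y\ge-c>-a$ everywhere.

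Let $W$ be the union of the straggling blocks. On $W$ we must have $y=a$, so $u=Lc$ there. Outside $W$ we have $u=0$, by (7). Every surviving block satisfies $u(B)=Lc$, and hence meets $W$ in exactly one point. Surviving blocks exist because $S_0<N$, so $W\ne X$. Thus $W$ is a hyperplane, and the stragglers are exactly the blocks inside it. ∎

## Appendix B: Proof of Theorem 1

**Lemma 1.** *If the residual for a set of $S$ stragglers is supported on at most $w/2$ points, then the error for this set is at most $\eta^*(S)$.*

*Proof:* Let $U_+$ and $U_-$ be the sets on which the residual $y$ is positive and negative, with sizes $n_+$ and $n_-$. By (1), the error equals

$$
2y(X)-\|y\|^2=\sum_x(2y_x-y_x^2)\le n_+.
$$

It remains to show that $|\mathcal N(U_+)|\le S$. Each point of $U_-$ lies on at least $R-\lambda w/2=R/2$ blocks containing no other point of the support. Thus

$$
|\mathcal N(U_-)\setminus\mathcal N(U_+)|\ge\frac{n_-R}2\ge\lambda n_-n_+\ge|\mathcal N(U_-)\cap\mathcal N(U_+)|.
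$$

It follows that $|\mathcal N(U_+)|$ is at most the number of blocks meeting exactly one of $U_+$ and $U_-$. All these blocks have a nonzero sum, so they straggle. ∎

Part 1 follows from Theorem 2, Lemma 1, and (4). The same argument gives $\mathrm{err}_{S_0}(\boldsymbol E)=\eta^*(S_0)$ when $L\ge5$ and there is no hyperplane. If $S_0=R$, then both ends of (4) equal $1$, so equality holds again.

Finally, suppose that $W$ is a hyperplane, and let the blocks inside it straggle. The weighting equal to $q$ on $W$ and $-1$ elsewhere is null. Its sum is $w-1$, and its squared norm is $(Lq-1)w+1$. So the error is at least

$$
e_0=\frac{(w-1)^2}{(Lq-1)w+1}. \tag{13}
$$

This is the upper bound in (4) at $S=S_0$, so $\mathrm{err}_{S_0}(\boldsymbol E)=e_0$.

Write $e_0=n^2/D$ with the integers $n=w-1$, $A=Lq$, and $D=(A-1)n+A$. Suppose that $D$ divides $n^2$. Since $n^2-D=(n-A)(n+1)$, we have $n\ge A$. Since $(A-1)n\equiv-A\pmod D$, the number $D$ also divides $A^2$, which gives $n\le A$. Hence $S_0=Rn/A=R$.

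Therefore, if $S_0\ne R$, then $e_0$ is not an integer, and it strictly exceeds $\eta^*(S_0)$. ∎

## Appendix C: Proof of Corollary 1

We must show that there is no nonzero null weighting $y$ when $S<R$.

In case 1, the condition on $K$ is equivalent to $S_0\ge R$. By Theorem 2, the support of $y$ would have a size $n$ with $1\le n\le w$. At least $n(R-\lambda(n-1))\ge R$ blocks would meet the support in exactly one point. All of them would have to straggle, a contradiction.

In case 2, we use the identity behind [11, Lemma 2.1]. Sum (2) over the points of a block $B$, and use the first identity in (3) to get

$$
R(R-L)\,y(B)=(R-L)\sum_{B'\cap B\ne\emptyset}y(B')\;-\;L\sum_{B'\cap B=\emptyset}y(B').
$$

The first sum includes $B'=B$. Choose $B$ to maximize $|y(B)|$. This maximum is positive by (3). Since $L\le R-L$, each term on the right has absolute value at most $(R-L)|y(B)|$. So at least $R$ blocks have a nonzero sum, again a contradiction. ∎

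## Appendix D: Proof of Theorem 3

We use the following fact [16, Theorem 4]. For a continuous convex function of a sample sum, the expectation under sampling without replacement is at most the expectation under sampling with replacement. In a 4-design, the first four moments of a random block sum agree with those for sampling $L$ points without replacement. The same is true of the first two moments after conditioning on one point.

Run only phase one of Appendix A. Let $h=|H|$, and let $t$ count the stragglers meeting $H$. As long as $h-1\le w/2$, the count in Step 1 gives

$$
t\ge \frac{hR}2-\lambda\binom h2\ge \frac{hR}4,\qquad\text{so}\qquad h\le \frac{4S}R\le\frac{N}{50R}<\frac w{50}.
$$

By induction, both conclusions hold throughout. By Lemma 1, it suffices to show that every null weighting vanishes outside $H$.

Suppose that one does not. Set its values on $H$ to zero, obtaining $y\ne0$. For a uniformly random block $B$,

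$$
p:=\Pr[y(B)\ne0]\le\frac{S-t+hR}N\le\frac{4S}N\le\frac1{50}.
$$

Let $\mu=y(X)/K$, $z=y-\mu\mathbf 1$, $Z=z(B)$, and $\sigma^2=(L/K)\|z\|^2$. We have $\sigma>0$, since otherwise $y$ is a nonzero constant and $p=1$. By (3) and $w>2$,

$$
\mathbb EZ=0,\qquad V:=\mathbb EZ^2=(1-1/w)\sigma^2\ge\sigma^2/2.
$$

Since $Z=-L\mu$ with probability $1-p$, Cauchy–Schwarz gives

$$
(1-p)L|\mu|\le\sqrt{pV}. \tag{14}
$$

In particular, $L|\mu|\le\sigma/6$.

Fix $x\notin H$ and condition on $x\in B$. Then $Z$ has mean $(1-1/w)z_x$ and variance at most $q\|z\|^2/(K-1)\le\sigma^2$. It equals $-L\mu$ with probability at least $1/2$, so $-L\mu$ is a median. A median lies within one standard deviation of the mean. Hence $|z_x|\le2(\sigma+\sigma/6)$. For $x\in H$, we have $|z_x|=|\mu|$. Thus $z_x^2\le6\sigma^2$ for every $x$.

Comparison with sampling with replacement now gives

$$
\mathbb EZ^4\le\frac LK\sum_xz_x^4+3\sigma^4\le9\sigma^4\le36V^2.
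$$

Split $\mathbb EZ^2$ according to whether $y(B)=0$. By (14) and Cauchy–Schwarz,

$$
V\le(1-p)L^2\mu^2+\sqrt{p\,\mathbb EZ^4}\le\Big(\frac p{1-p}+6\sqrt p\Big)V<V,
$$

a contradiction. ∎

## Appendix E: Proof of Theorem 4

Enlarge each column support of $\boldsymbol E'$ to size $L$. For a uniformly random $i$-subset of $X$, the expected number of supports that it meets is

$$
M(i)=N\left(1-\binom{K-i}{L}\Big/\binom KL\right).
$$

Consequently, $\mathrm{err}_S(\boldsymbol E')\ge i$ whenever $M(i)<S+1$. For a complete design, $M(\eta)=S^*(\eta)\le S$, which settles that case.

In general, let $f(i)=iR-\lambda\binom i2$. Truncating inclusion–exclusion after three terms gives

$$
M(i)\le f(i)+\lambda\binom i3\frac{L-2}{K-2}. \tag{15}
$$

By (5), $f(\eta)\le S$. The hypothesis of part 1 therefore gives $M(\eta)<S+1$.

For part 2, (4) and (13) give $\eta\le e_0<w/(Lq-1)$. Hence

$$
6w(w-\eta)\ge6(Lq-1)(Lq-2)\,\eta^2\ge L^4\eta^2.
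$$

With $j=\lceil\eta/L^4\rceil$, it follows that

$$
f(\eta)-f(\eta-j)\ge j\lambda(w-\eta)\ge\frac{\lambda\eta^3}{6w}.
$$

Since $(L-2)/(K-2)\le1/w$, inequality (15) yields $M(\eta-j)\le f(\eta)\le S$. Finally, $\eta-j=\lfloor(1-L^{-4})\eta\rfloor$. ∎
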